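# Impact of uneven subsampling on median forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duroux and Scornet (2016) obtained the same risk bound for subsampled and for pruned median forests. Their subsamples are drawn uniformly. We ask what happens when observations are drawn with slightly unequal probabilities, and we show that the rate of convergence improves. For independent covariates and a nonconstant $C^2$ regression function, no choice of depth and of uniform subsample size beats the best known exponent, due to Klusowski (2021), which is about $1.44/d$ in large dimension $d$. Sampling probabilities that vary by at most $1\%$, redrawn for each tree, raise it to about $1.87/d$ on the whole cube and $2.16/d$ away from the boundary. The latter exponent is optimal among such schemes. A polynomial gain remains when all trees share the same probabilities, provided that these make the covariates dependent. As a consequence, for analytic designs, the unmodified median forest beats Klusowski's exponent if and only if no relevant covariate is independent of the others.

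## 1 Introduction

A random forest (Breiman, 2001) averages many randomized regression trees. The randomness has two sources: the observations given to each tree and the directions along which its cells are cut. Their roles are hard to separate in the original algorithm, so much of the theory concerns simpler models. Two standard ones cut along a random direction, either at the midpoint of the cell (centred forests, see Biau, 2012) or at the empirical median (median forests).

Duroux and Scornet (2016) used median forests to compare subsampling with pruning. For uniform covariates and a Lipschitz regression function, they bounded the risk at depth $k$ by a multiple of $2^k/n+(1-\frac3{4d})^k$. The subsample size does not appear, which suggests that subsampling is merely a way of limiting the depth. Klusowski (2021) improved the second term to $(1-\frac1{2d})^{2k}$, for both median and centred forests. He also showed that the resulting exponent is sharp for centred forests, even in linear models. To our knowledge, it is still the best published exponent for median forests.

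Faster rates have been reached by changing how the cells are cut. Zhang, Ji and Bradic (2024) balance the splitting directions, and Mourtada, Gaïffas and Scornet (2020) use Mondrian partitions. Arlot and Genuer (2014) showed that randomizing the cut positions lets a forest cancel the first-order bias of its trees, as averaged shifted histograms do (Scott, 1985). Unequal weighting of the observations has been studied for other purposes, namely covariate shift (Coleman et al., 2019) and class imbalance (Mayala et al., 2025).

We leave the median tree as it is and ask whether *the way the subsample is drawn* can change the rate. It can, because the position of a median depends on the law of the sampled points. The same analysis shows that dependence between the covariates speeds up the usual median forest.

Section 2 gives the definitions and Section 3 the results, which are discussed in Section 4. Section 5 contains the proofs.

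## 2 First definitions

### 2.1 General framework

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R$, with $d\ge2$, under the following assumption.

**(H)** *We have $Y=m(X)+\varepsilon$, with $\mathbb E[\varepsilon|X]=0$ and $\mathbb V[\varepsilon|X]=\sigma^2\in(0,\infty)$. The function $m$ is $C^2$ on $[0,1]^d$, and $X$ has a positive $C^3$ density $f$ on $[0,1]^d$.*

The $j$-th variable is *relevant* if $\partial_jm$ is not identically zero. We study the infinite forest $m_{\infty,n}$, that is, the expectation of a randomized tree given the data. For a fixed $\delta\in(0,1/2)$, its risk and its interior risk are
$$
R_n=\int_{[0,1]^d}\mathbb E[m_{\infty,n}(x)-m(x)]^2dx,\qquad R_n^\delta=\int_{[\delta,1-\delta]^d}\mathbb E[m_{\infty,n}(x)-m(x)]^2dx .
$$

### 2.2 Unevenly subsampled median forests

A *sampling scheme* is the law of a random function $\pi:[0,1]^d\to[\pi_0,1]$, where $\pi_0>0$ is a constant and the $C^3$ norm of $\pi$ is bounded by a constant. The scheme depends neither on $n$ nor on the data. Given a depth $k$ and a leaf size $N\ge1$, let
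$$
a=2^k(N+1)-1,\qquad b=\lceil a/\pi_0^2\rceil ,
$$
and assume that $b\le n$. Each tree is built as follows.

1. Draw $\pi$.
2. Draw $b$ observations successively, uniformly and without replacement. Accept each with probability $\pi(X_i)$, and keep the first $a$ accepted ones. If there are fewer than $a$, the sampling *fails* and the tree outputs $0$.
3. Starting from $[0,1]^d$, cut each cell at the empirical median of a uniformly chosen coordinate, and discard the median point. Stop after $k$ levels.
4. At a point $x$, output the mean of the $N$ responses in the leaf containing $x$.

For $\pi\equiv\pi_0=1$, this is the algorithm of Duroux and Scornet, with the subsample size rounded so that all leaves hold the same number of points. The forest is *fully grown* if $N$ is fixed, and *pruned* if $N$ is as large as the constraint $b\le n$ permits. Throughout, $k=k_n\to\infty$ and $N=N_n$ is arbitrary.

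## 3 Theoretical results

### 3.1 A scale of exponents

For $\nu>0$, let
$$
\rho_\nu=1-\frac{1-2^{-\nu}}d,\qquad \alpha_\nu=\frac{2\ln(1/\rho_\nu)}{\ln2+2\ln(1/\rho_\nu)} .
$$
The minimum over $k$ of $2^k/n+\rho_\nu^{2k}$ is of order $n^{-\alpha_\nu}$, and it is reached for $2^k\asymp n^{1-\alpha_\nu}$. In this notation, the approximation term of Duroux and Scornet is $\rho_2^k$ and that of Klusowski is $\rho_1^{2k}$.

| Exponent | $d=2$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|
| Duroux and Scornet | 0.404 | 0.190 | $1.08/d$ |
| $\alpha_1$ (Klusowski) | 0.454 | 0.233 | $1.44/d$ |
| $\alpha_{3/2}$ | 0.530 | 0.285 | $1.87/d$ |
| $\alpha_2$ | 0.576 | 0.319 | $2.16/d$ |

### 3.2 Main theorems

Suppose first that $\pi$ is deterministic. The sampled covariates then have the same density $p\propto f\pi$ in every tree. The following assumption says that each relevant variable interacts with another variable under $p$.

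**(I)** *There is $\theta\in(0,1]$ such that, for each relevant $j$, some $l\ne j$ satisfies*
$$
\operatorname{vol}\{x:|\partial_j\partial_l\ln p(x)|\le\epsilon\}=O(\epsilon^\theta)\quad\text{as }\epsilon\to0 .
$$

In particular, (I) holds with $\theta=1$ if these mixed derivatives do not vanish. In what follows, $c$ denotes positive *absolute* constants. The constants $C$ may depend on the model, the scheme and $\delta$, but not on $n$, $k$ or $N$.

**Theorem 3.1.** *Assume (H), and let $\pi$ be deterministic. Then $R_n\le C(2^k/n+\rho_1^{2k})$. Moreover:*

*(i) If, under $p$, some relevant variable is independent of the vector of the other variables, then $R_n\ge n^{-\alpha_1-o(1)}$ for every choice of $k_n$ and $N_n$.*

*(ii) If (I) holds, then*
$$
R_n\le C\Big(\frac{2^k}n+\rho_1^{2k}e^{-c\theta k/d}\Big). \tag{1}
$$
*Hence a suitable depth gives $R_n\le Cn^{-\alpha_1-c\theta/d}$, whatever the leaf size.*

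Along each direction, the error of a tree is close to a sawtooth function. With independent covariates, the teeth sit near the same dyadic quantiles in all trees, and averaging does not remove them. Part (i) shows that the fluctuations caused by uniform subsampling are too weak to change this, even with one point per leaf.

With dependent covariates, cutting along $1$ and then along $2$ does not give the same cells as cutting along $2$ and then along $1$. The random *order* of the directions therefore changes the width of the teeth. We show that these changes make the errors of two trees nearly orthogonal. The idea of deriving cancellation from a failure of commutation comes from hyperbolic dynamics (Dolgopyat, 1998), although we use no result from that field.

When each tree has its own sampling probabilities, the gain can be computed.

**Theorem 3.2.** *Assume (H).*

*(i) Suppose that the covariates are independent. Fix $\Lambda>0$ and let $\pi(x)=\exp(-\sum_j\lambda_jx_j)$, where the $\lambda_j$ are independent and uniform on $[0,\Lambda]$. Then*
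$$
R_n\le C\Big(\frac{2^k}n+\rho_{3/2}^{2k}\Big),\qquad R_n^\delta\le C\Big(\frac{2^k}n+\rho_2^{2k}\Big).
$$

*(ii) For every density $f$ satisfying (H) and every sampling scheme, when $k$ is large,*
$$
\sup_{\|m\|_{C^2}\le1}R_n^\delta\ge\frac1C\Big(\frac{2^k}{nk^{d-1}}+\frac{\rho_2^{2k}}{k^2}\Big).
$$

Thus $n^{-\alpha_2}$ is, up to logarithms, the best worst-case interior rate that a sampling scheme can give. The term $\rho_2^{2k}$ is exactly the square of the approximation term of Duroux and Scornet. The cancellation in (i) is of the kind that Arlot and Genuer (2014) found for randomly translated grids. Their balanced model, which draws every cut uniformly, has an approximation error of order $\rho_1^{2k}$. Uneven subsampling does better because it moves the cuts while keeping the two children of each cell of comparable size.

The first corollary concerns the design considered by Duroux and Scornet.

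**Corollary 1 (Uniform covariates).** *Assume (H), with $X$ uniform and $m$ nonconstant.*

*(a) With uniform subsampling, $R_n\ge n^{-\alpha_1-o(1)}$ for every choice of $k_n$ and $N_n$.*

*(b) With $\pi(x)=\exp\big(-(x_1+\dots+x_d)^2/(100d^2)\big)$ and a suitable depth, $R_n\le Cn^{-\alpha_1-c/d}$.*

*(c) With the scheme of Theorem 3.2 and $\Lambda=1/(100d)$, suitable depths give respectively $R_n\le Cn^{-\alpha_{3/2}}$ and $R_n^\delta\le Cn^{-\alpha_2}$.*

*In (b) and (c), we have $\pi\ge0.99$, and the rates hold for both pruned and fully grown forests.*

Rejecting at most one draw in a hundred, on average, thus achieves what no amount of pruning can. The second corollary involves no change to the algorithm.

**Corollary 2 (Dependent covariates).** *Assume (H), with $f$ real analytic in a neighbourhood of $[0,1]^d$, and let $\pi\equiv1$. If some relevant covariate is independent of the vector of the others, the best rate over all tunings is $n^{-\alpha_1+o(1)}$. Otherwise, there is $\eta>0$ such that both pruned and fully grown forests of suitable depth satisfy $R_n\le Cn^{-\alpha_1-\eta}$.*

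For example, let $f$ be a Gaussian density restricted to the cube, and suppose that each row of its precision matrix has a nonzero off-diagonal entry. Then (I) holds with $\theta=1$. The exponent gains at least $c/d$, however weak the correlations are.

## 4 Discussion

The subsampling step has two effects on a median forest. The size of the subsample limits the depth, which pruning can also do. The law of the subsample determines where the cuts fall, and this can change the rate of convergence. In addition, independent covariates turn out to be the least favourable smooth design for the usual median forest.

These results have several limits. They concern infinite forests, and the constants deteriorate as the dependence or the unevenness vanishes, so we make no claim about moderate sample sizes. The exponents remain below the minimax exponent $4/(d+4)$ for $C^2$ functions, and Theorem 3.2 (ii) shows that our sampling schemes cannot close this gap. Finally, the constant $c$ produced by the proof of Theorem 3.1 is very small. We do not know the exact exponent under (I), nor whether $\alpha_{3/2}$ is the best possible exponent on the whole cube.

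## 5 Proofs

Constants may change from line to line, and $k$ is assumed large. We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$ and $\mathrm e(\cdot)$ for the complex exponential of period one. Lemmas 1 to 4 are stated and proved in Section 5.4.

### 5.1 Decomposition of the risk

**Law of a cell.** The directions $w=(w_1,\dots,w_k)$ along the branch of a point $x$ are independent and uniform. The infinite forest is therefore unchanged if, at step $t$, all cells are cut along $w_t$. We assume this from now on.

The sampling never fails if $\pi_0=1$. Otherwise it fails with probability at most $e^{-a/C}$, by Chernoff's bound. Continue the draws with fresh observations until $a$ are accepted, and let $\hat m$ be the resulting tree. Since failure does not involve the noise, the mean squared difference between $\hat m(x)$ and the actual tree is $O(e^{-a/C})$. Given $\pi$, the tree $\hat m$ is built on $a$ independent observations with covariate density $p\propto f\pi$ and regression function $m$.

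We use the beta representation of Duroux and Scornet, on the quantile scale. Let $M_t=2^{k-t}(N+1)$. Given the previous cuts, the cell of $x$ before step $t$ contains $2M_t-1$ independent points drawn from $p$ restricted to that cell. It is thus cut at the $B_t$-quantile of its $w_t$-th marginal, where the $B_t\sim\mathrm{Beta}(M_t,M_t)$ are independent of each other and of $(w,\pi)$.

Consequently, the leaf of $x$ has the same law as in the partition $\mathcal P(w,B)$ in which *every* cell is cut at its $B_t$-quantile at step $t$. Let $r_j(x)$ be the centre of the $j$-th side of the leaf of $x$ in $\mathcal P(w,B)$, minus $x_j$. Let $\bar{\mathcal P}(w)$ be the partition obtained when all $B_t$ equal $1/2$.

Set $K_j(t)=\#\{u\le t:w_u=j\}$, $h_j(t)=2^{-K_j(t)}$ and $h_j=h_j(k)$, so that $\mathbb Eh_j(t)^\nu=\rho_\nu^t$. Set also
$$
Z=\prod_t2\max(B_t,1-B_t),\qquad Z_-=\prod_t2\min(B_t,1-B_t),\qquad D_t=\sum_{u\le t}|B_u-\tfrac12| .
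$$
Since $\mathbb V[2B_t]=1/(2M_t+1)$ and the $M_t$ are geometric, each moment of $Z$ is bounded, $\mathbb EZ_-\ge1/C$, and $\mathbb ED_t^2\le C/M_t$.

Two cells of $\mathcal P(w,B)$ and $\bar{\mathcal P}(w)$ are *matched* if they result from the same sequence of left and right choices. Let $\Delta_j(t)$ be the largest distance between corresponding endpoints of the $j$-th sides of matched cells after $t$ steps. By Lemma 1, the sides $A_j$ of any cell of $\mathcal P(w,B)$ after $t$ steps satisfy
$$
Z_-h_j(t)/C\le|A_j|\le CZh_j(t),\qquad\text{and}\qquad\Delta_j(t)\le C\sum_{u\le t}h_j(u)D_u. \tag{2}
$$
Since $\sqrt2\rho_1\ge3\sqrt2/4>2^{1/12}$, we also have, for $0\le\ell<k$,
$$
\sum_{t\le k-\ell}\rho_1^tM_t^{-1/2}\le C\rho_1^kN^{-1/2}2^{-\ell/12}. \tag{3}
$$

**Approximation error.** The mean of the $j$-th coordinate under $p$ restricted to a cell $A$ is within $C|A_j|^2$ of the centre of $A_j$. Given $\pi$ and the leaf $A$ of $x$, the variable $\hat m(x)$ therefore has variance at most $C/N$ and mean
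$$
m(x)+\sum_j\partial_jm(x)r_j(x)+O\Big(\sum_j|A_j|^2\Big).
$$
By (2), uniformly in $x$,
$$
\mathbb Em_{\infty,n}(x)-m(x)=\sum_j\partial_jm(x)\,\mathbb Er_j(x)+O(\rho_2^k). \tag{4}
$$

**Estimation error.** For fixed $(w,\pi)$, the average of the tree over the draws and acceptances is a $U$-statistic of order $b\le Ca$. Its variance is at most $b/n$ times that of the tree (Hoeffding, 1948). Let
$$
\Gamma_j=\mathbb E_{w,\pi}\Big[\Big(\int\mathbb V_B[r_j(x)]\,dx\Big)^{1/2}\Big].
$$
Minkowski's inequality over $(w,\pi)$ and the bound $a/N\le2^{k+1}$ give
$$
\int\mathbb V[m_{\infty,n}(x)]\,dx\le C\Big(\frac{2^k}n+\rho_2^{2k}+\frac an\sum_{j\text{ relevant}}\Gamma_j^2\Big). \tag{5}
$$
We will combine this with the following inequality, which uses $\rho_1^2\le\rho_2$:
$$
\frac an\rho_1^{2k}N^{-1/2}\le\frac an\Big(\rho_1^{4k}+\frac1N\Big)\le\rho_2^{2k}+\frac{2^{k+1}}n. \tag{6}
$$

For a lower bound, we argue in the spirit of Lin and Jeon (2006). Write $m_{\infty,n}(x)=\sum_iW_iY_i$, with nonnegative weights that depend only on the covariates. By (2), with probability at least $1/2$ the sampling succeeds and the leaf of $x$ lies in
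$$
\mathcal H=\Big\{y:\prod_j|y_j-x_j|\le C2^{-k}\Big\}.
$$
Hence $\mathbb E\sum_iW_i\mathbf 1_{X_i\in\mathcal H}\ge1/2$, while $\mathbb P(X\in\mathcal H)\le Ck^{d-1}2^{-k}$. By the Cauchy–Schwarz inequality,
$$
\mathbb V[m_{\infty,n}(x)]\ge\sigma^2\,\mathbb E\sum_iW_i^2\ge\frac{2^k}{Cnk^{d-1}}, \tag{7}
$$
with a constant that does not depend on $m$.

**A change of measure.** Let $\tilde{\mathbb P}$ have density $h_1/\rho_1^k$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the $w_t$ are independent. They equal $1$ with probability $1/(2d-1)$, and each other value with probability $2/(2d-1)$. The law of $B$ is unchanged. We write $\tau=k/(2d-1)=\tilde{\mathbb E}K_1(k)$.

### 5.2 Proof of Theorem 3.1

By (2), both $|\mathbb Er_j|$ and $\Gamma_j$ are $O(\rho_1^k)$. The first bound of the theorem follows from (4) and (5).

**Part (i).** Say that variable $1$ is relevant and independent of the others. Then $r_1$ depends only on $x_1$, and the other $r_j$ do not depend on $x_1$. Let
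$$
\ell=\lceil k^{2/3}\rceil,\qquad i=\lfloor\tau-\ell\rfloor,\qquad\eta=2^{-\tau-\ell/24},
$$
and consider the event
$$
G=\big\{K_1(k-\ell)\ge i,\ \ |K_1(k)-\tau|\le\ell/48,\ \ \Delta_1(k-\ell)<\eta\big\}.
$$
The first two conditions hold with $\tilde{\mathbb P}$-probability tending to one, by Chebyshev's inequality. The second implies $2^{-\ell/16}\le\eta/h_1\le2^{-\ell/48}$. By (2) and (3), $\tilde{\mathbb E}[\Delta_1(k-\ell)/h_1]\le C2^{-\ell/12}$. Markov's inequality then gives $\tilde{\mathbb P}(G)\to1$.

Let $y\in(0,1)$ be a quantile of the first marginal of $p$ whose order is a multiple of $2^{-i}$, and let $u\in[\eta,2\eta]$. On $G$, the partition $\bar{\mathcal P}(w)$ has a cut at $y$ by step $k-\ell$, so $\mathcal P(w,B)$ has a cut between $y-u$ and $y+u$. Thus, on $G$,
$$
r_1(y+u)-r_1(y-u)\ge Z_-h_1/C-4\eta .
$$
Outside $G$ we use $|r_1|\le CZh_1$. Dividing by $h_1$ and taking the $\tilde{\mathbb P}$-expectation, we obtain
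$$
\mathbb Er_1(y+u)-\mathbb Er_1(y-u)\ge\rho_1^k\big(1/C-o(1)\big).
$$

Fix a box on which $|\partial_1m|\ge1/C$, and compare (4) at two points $(y\pm u,x_2,\dots,x_d)$ of this box. The terms with $j\ne1$ differ by $O(\eta\rho_1^k)$, so the two biases differ by at least $\rho_1^k/C$. The quantiles $y$ are spaced by about $2^{-i}\gg\eta$. These pairs of points therefore fill, without overlap, a set of volume at least $2^i\eta/C\ge2^{-2\ell}/C$. With (7),
$$
R_n\ge\frac1C\Big(2^{-2\ell}\rho_1^{2k}+\frac{2^k}{nk^{d-1}}\Big).
$$
Since $k\le\log_2n$, this is at least $n^{-\alpha_1-o(1)}$.

**Part (ii).** It suffices to bound $\|\mathbb Er_j\|$ and $\Gamma_j$ for each relevant $j$. We may take $j=1$ and $l=2$ in (I).

Let $k_0=\lceil27k/40\rceil$, and consider the cell of $x$ in $\bar{\mathcal P}(w)$ after $k_0$ steps. Let $V(x)$ be the length of its first side and $U(x)\in[0,1]$ the relative position of $x_1$ in that side.

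For $0\le\ell\le k/40$, we define an approximation of $r_1$. Subdivide this side further at each step $t>k_0$ with $w_t=1$, cutting every piece at relative position $1/2$ if $t\le k-\ell$, and at relative position $B_t$ otherwise. Let $r^{(\ell)}(x)$ be the centre of the final piece containing $x_1$, minus $x_1$. By Lemma 2,
$$
\mathbb E_w\big[(\mathbb E_B\|r_1-r^{(\ell)}\|^2)^{1/2}\big]\le C\rho_1^k\big(N^{-1/4}2^{-\ell/24}+e^{-c\tau}\big). \tag{8}
$$
Since $r^{(0)}$ does not depend on $B$, we get $\Gamma_1\le C\rho_1^k(N^{-1/4}+e^{-c\tau})$. By (5), (6) and $\rho_2\le\rho_1e^{-1/(4d)}$, the integrated variance obeys the bound (1).

For the bias, observe that
$$
r^{(\ell)}=V2^{-K}\psi(2^KU),\qquad K=K_1(k-\ell)-K_1(k_0).
$$
Here $\psi$ is the $1$-periodic sawtooth function (centre minus position) of the partition of $[0,1]$ generated by the last $\ell$ steps. It has mean zero and total variation at most $2$ per period, so $|\hat\psi(q)|\le1/|q|$ for $q\ne0$. The three objects $(U,V)$, $K$ and $\psi$ are independent.

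Since $U(x)$ is uniform when $x$ is, the harmonics $|q|>4^k$ contribute at most $2^{1-k}$ to $\|r^{(\ell)}\|$. For the others, Lemma 3 gives, for every $\xi\ne0$,
$$
\big\|\mathbb E[V\mathrm e(\xi U)]\big\|\le C\rho_1^{k_0}\big(2^{\tau/10}|\xi|^{-1/2}+e^{-c\theta\tau}\big). \tag{9}
$$
We apply this with $\xi=q2^K$ and sum over $0<|q|\le4^k$, which yields
$$
\|\mathbb Er^{(\ell)}\|\le Ck\rho_1^{k-\ell}\big(2^{\tau/10}\,\tilde{\mathbb E}2^{-K/2}+e^{-c\theta\tau}\big)+2^{1-k}.
$$
As $k-\ell-k_0\ge0.3k-1$, we have $\tilde{\mathbb E}2^{-K/2}\le(\tilde{\mathbb E}2^{-K})^{1/2}\le Ce^{-0.075\tau}$, whereas $2^{1/10}<e^{0.07}$. Hence
$$
\|\mathbb Er^{(\ell)}\|\le C\rho_1^{k-\ell}e^{-c_1\theta\tau}
$$
for an absolute constant $c_1\in(0,1/20]$.

Choose $\ell=\lfloor c_1\theta k/2\rfloor$. Then $\rho_1^{-\ell}\le e^{\ell/(2d-1)}\le e^{c_1\theta\tau/2}$, and (8) gives $\|\mathbb Er_1\|\le C\rho_1^ke^{-c\theta\tau}$. In view of (4), this proves (1).

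Finally, the derivative of $z\mapsto2z/(\ln2+2z)$ is bounded below on $[0,1]$. Optimizing (1) over $k$ therefore increases the exponent $\alpha_1$ by at least $c\theta/d$. ∎

### 5.3 Proof of Theorem 3.2

**Part (i), estimation error.** Here $p$ is a product density, so $r_j$ depends only on $x_j$. Let $\bar r_j$ be its analogue for $\bar{\mathcal P}(w)$. By (2) and Lemma 1 (c), $\|r_j-\bar r_j\|^2\le CZh_j\Delta_j(k)$. The Cauchy–Schwarz inequality, (2) and (3) give
$$
\Gamma_j^2\le C\,\mathbb E[h_j]\;\mathbb E[Z\Delta_j(k)]\le C\rho_1^{2k}N^{-1/2}.
$$
By (5) and (6), the integrated variance is $O(2^k/n+\rho_2^{2k})$.

**Part (i), approximation error.** Fix $j$, and write $y=x_j$ and $\lambda=\lambda_j$. Let $p_\lambda(y)\propto f_j(y)e^{-\lambda y}$ be the $j$-th marginal of $p$, with distribution function $F_\lambda$. Differentiation gives
$$
\partial_\lambda F_\lambda(y)=\int_0^y\!\!\int_y^1(v-u)\,p_\lambda(u)p_\lambda(v)\,dv\,du .
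$$
Hence $\partial_\lambda F_\lambda(y)\asymp y(1-y)$ and $|\partial_\lambda^2F_\lambda(y)|\le Cy(1-y)$.

Now fix $(w,B)$. The images under $F_\lambda$ of the $j$-th sides of the leaves form a partition of $[0,1]$ that does not depend on $\lambda$, with mesh at most $H=Zh_j$. On each of its intervals $[u_-,u_+]$, set $\Psi(u)=(u-u_-)(u_+-u)/2$. The function $\Psi$ is Lipschitz, $0\le\Psi\le H^2$, and $\Psi'(u)$ is the centre of the interval minus $u$. Expanding $F_\lambda^{-1}$ to second order, we find
$$
r_j(x)=\frac{\Psi'(F_\lambda(y))}{p_\lambda(y)}+O(H^2)=\frac{\partial_\lambda[\Psi(F_\lambda(y))]}{p_\lambda(y)\,\partial_\lambda F_\lambda(y)}+O(H^2).
$$
An integration by parts in $\lambda$, together with $|r_j|\le CH$, gives
$$
|\mathbb E_\lambda r_j(x)|\le C\min\Big(H,\frac{H^2}{y(1-y)}\Big).
$$
The right-hand side has $L^2$ norm $O(H^{3/2})$ on $[0,1]$, and it is $O(H^2)$ on $[\delta,1-\delta]$. Since $\mathbb EH^\nu\le C\rho_\nu^k$, both claims follow from Minkowski's inequality and (4).

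**Part (ii).** The first term comes from (7). For the second, take a smooth $1$-periodic function $\chi$ with $|\chi|\le1$, equal to $1$ on $[0,1/4]$ and to $-1$ on $[1/2,3/4]$. For $0\le i\le k$, set
$$
h=(1-2\delta)2^{-i-2},\qquad m(x)=c_0h^2\chi\big((x_1-\delta)/h\big),
$$
where the absolute constant $c_0$ ensures that $\|m\|_{C^2}\le1$. Let $E\subset[\delta,1-\delta]$ be the union of the first quarters of the periods, so that $|E|=2^ih$. For $x_1\in E$, let $x'$ be $x$ shifted by $h/2$ along the first axis.

Let $m^*$ be the tree in which each $Y_i$ is replaced by $m(X_i)$. Then $\mathbb Em^*=\mathbb Em_{\infty,n}$ and $|m^*|\le c_0h^2$. The quantity
$$
[m(x)-m^*(x)]-[m(x')-m^*(x')]
$$
is thus nonnegative, and it equals $2c_0h^2$ unless a cut separates $x$ from $x'$.

If $K_1(k)=i$, a line parallel to the first axis meets fewer than $2^i$ cuts. These separate $x$ from $x'$ for a set of $x_1$ of measure at most $|E|/2$. Integrating and taking expectations, we see that the $L^1$ norm of the bias on $[\delta,1-\delta]^d$ is at least $4^{-i}\,\mathbb P(K_1(k)=i)/C$. The numbers $4^{-i}\,\mathbb P(K_1(k)=i)$ sum to $\rho_2^k$, so one of them is at least $\rho_2^k/(k+1)$. ∎

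### 5.4 Technical lemmas

We begin with the geometry of the cells. Let $Q_j(A,\beta)\in[0,1]$ be the relative position in $A_j$ of the $\beta$-quantile of the $j$-th marginal of $p$ restricted to $A$.

**Lemma 1.** *(a) The function $Q_j$ is Lipschitz in $\beta$ and in the endpoints of $A$, and $|Q_j(A,\beta)-\beta|\le C|A_j|$.*

*(b) The inequalities (2) hold.*

*(c) Let two intervals $I$ and $I'$ be divided into the same number of pieces, with corresponding endpoints at distance at most $\Delta$. Let $z(y)$ and $z'(y)$ be the centres of the pieces containing $y$. Then $\int_{I\cap I'}|z-z'|\le2\Delta|I'|$.*

*Proof.* (a) Rescale $A$ to the unit cube. The normalized $j$-th marginal density is bounded below and equals $1+O(|A_j|)$. In the uniform norm, it is a Lipschitz function of the endpoints of $A$. Inverting its distribution function gives the claims.

(b) Let $L>0$ bound $|\partial_j\ln p|$. Then $L$ also bounds the logarithmic derivative of the $j$-th marginal on any cell. If a child of length $v'$ receives a fraction $\beta$ of the mass of a side of length $v$, comparison with the densities $e^{\pm Ly}$ gives
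$$
\frac{e^{Lv'}-1}{e^{Lv}-1}\le\beta\le\frac{1-e^{-Lv'}}{1-e^{-Lv}} .
$$
Multiplying these inequalities along a branch proves the bounds on $|A_j|$.

Next, cut two intervals whose endpoints are within $\Delta$ of each other at relative positions $Q$ and $Q'$. The two cuts are at distance at most
$$
\Delta+v\,|Q-Q'|, \tag{10}
$$
where $v$ is the length of either interval. The sides of $\bar{\mathcal P}(w)$ have length $O(h_j(t))$. So, by (a), when $w_t=j$,
$$
\Delta_j(t)\le\Delta_j(t-1)+Ch_j(t)\big(\max_l\Delta_l(t-1)+|B_t-\tfrac12|\big),
$$
and the other $\Delta_l$ are unchanged. Since $\sum_th_{w_t}(t)\le d$, the discrete Gronwall inequality gives $\max_l\Delta_l(t)\le CD_t$. Substituting this in the recursion completes the proof of (2).

(c) Start from the step function $z'$ and move its jumps to those of $z$. The jumps have total height at most $|I'|$, so this costs at most $\Delta|I'|$ in $L^1$. The resulting function is within $\Delta$ of $z$ everywhere on $I\cap I'$. ∎

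The next lemma removes the fluctuations of all but the last $\ell$ empirical medians.

**Lemma 2.** *Inequality (8) holds for $0\le\ell\le k/40$.*

*Proof.* Let $A$ and $\bar A$ be matched cells of $\mathcal P(w,B)$ and $\bar{\mathcal P}(w)$ after $k_0$ steps. The union $\mathcal N$ of the sets $\bar A\setminus A$ has volume at most $C\sum_j\Delta_j(k_0)/h_j(k_0)$.

Take a line parallel to the first axis that meets $A\cap\bar A$. Along it, the leaves of $\mathcal P(w,B)$ divide $A_1$, and the construction of $r^{(\ell)}$ divides $\bar A_1$, into the same number of pieces. At a step $t>k_0$ with $w_t=1$, Lemma 1 (a) shows that the relative positions of corresponding cuts differ by at most
$$
CZh_1(t)+|B_t-\tfrac12|\,\mathbf 1_{t\le k-\ell}.
$$
By (2) and (10), corresponding endpoints are therefore within
$$
\Delta^*=CZ^2\Big(\sum_{t\le k-\ell}h_1(t)D_t+h_1(k_0)^2\Big).
$$
Lemma 1 (c) gives $\int_{\mathcal N^c}|r_1-r^{(\ell)}|\le2\Delta^*$. Moreover, $|r_1-r^{(\ell)}|\le CZh_1$ everywhere. Consequently,
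$$
\frac{\mathbb E_B\|r_1-r^{(\ell)}\|^2}{Ch_1^2}\le\sum_{t\le k-\ell}\frac{h_1(t)}{h_1\sqrt{M_t}}+\frac{h_1(k_0)^2}{h_1}+\sum_j\sum_{t\le k_0}\frac{h_j(t)}{h_j(k_0)\sqrt{M_t}} .
$$
We bound the $\tilde{\mathbb P}$-expectations of the three terms.

- By (3), the first is at most $CN^{-1/2}2^{-\ell/12}$.
- The second equals $\rho_2^{k_0}/\rho_1^k$. By concavity, $\rho_2^{27/40}\le1-\frac{81}{160d}=\rho_1-\frac1{160d}$, so it is at most $e^{-k/(160d)}$.
- Under $\tilde{\mathbb P}$, each direction has probability at most $2/3$, so $\tilde{\mathbb E}[h_j(t)/h_j(k_0)]\le(5/3)^{k_0-t}$. The third is thus at most $C2^{-k/2}(5/3)^{k_0}$. This is $O(e^{-ck})$ because $(5/3)^{27}<2^{20}$.

To conclude, note that $\mathbb E[h_1\sqrt W]\le\rho_1^k(\tilde{\mathbb E}W)^{1/2}$ for any $W\ge0$. ∎

The last two lemmas contain the cancellation between trees. Both assume (I) with $j=1$ and $l=2$. Let $w$ and $w'$ be independent, each with law $\tilde{\mathbb P}$, and let primes mark the quantities built from $w'$.

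**Lemma 3.** *Inequality (9) holds for every real $\xi\ne0$.*

*Proof.* Let $\Phi=V/h_1(k_0)$, which is bounded by (2). Then
$$
\big\|\mathbb E[V\mathrm e(\xi U)]\big\|^2=\rho_1^{2k_0}\;\tilde{\mathbb E}\int\Phi\Phi'\,\mathrm e\big(\xi(U-U')\big)\,dx .
$$
After $k_0$ steps, the two partitions together divide a line parallel to the first axis into at most $P=2^{K_1(k_0)}+2^{K'_1(k_0)}$ intervals. On each interval, $\Phi\Phi'$ is constant and $U-U'$ is affine with slope $1/V-1/V'$.

If $|\ln V-\ln V'|>2^{-\tau/5}$, this slope has modulus at least $2^{-\tau/5}P/C$. The integral over the interval is then at most $C2^{\tau/5}/(P|\xi|)$ in modulus, so all such intervals together contribute at most $C2^{\tau/5}/|\xi|$. By Lemma 4, the remaining set of points $x$ has expected volume at most $Ce^{-c\theta\tau}$. ∎

**Lemma 4.** *If $x$ is uniform on $[0,1]^d$ and independent of $(w,w')$, then*
$$
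\tilde{\mathbb P}\big(|\ln V(x)-\ln V'(x)|\le2^{-\tau/5}\big)\le Ce^{-c\theta\tau}.
$$

*Proof.* Write $x_{-1}=(x_2,\dots,x_d)$, $g=\ln p$ and $\kappa_l=\partial_1\partial_lg(x)$. For an interval $I$, let $\mu(I)=\int_Ip(y,x_{-1})\,dy$.

*Step 1: one cut.* Let $A\ni x$ be a cell with centre $z$ and side lengths $v_1,\dots,v_d$, and set $v_*=\max_{l\ge2}v_l$. Cut $A_1$ at the median of the first marginal $\varphi$ of $p$ restricted to $A$. Let $I$ be the part containing $x_1$, with $\zeta=1$ if it is the right part and $\zeta=-1$ otherwise. We claim that
$$
\ln\frac{2\mu(I)}{\mu(A_1)}=\frac{\zeta v_1}4\,\gamma+O(v_1v_*\operatorname{diam}A),\qquad\gamma=\sum_{l\ge2}\kappa_l(x_l-z_l). \tag{11}
$$
Indeed, the derivative of $y\mapsto\ln[p(y,x_{-1})/\varphi(y)]$ is the mean of $\partial_1g(y,x_{-1})-\partial_1g(y,u)$, when $u$ has density proportional to $p(y,\cdot)$ on $A_2\times\dots\times A_d$. The mean of $u_l$ is $z_l+O(v_l^2)$, so this derivative equals $\gamma+O(v_*\operatorname{diam}A)$. Thus, on $A_1$,
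$$
p(y,x_{-1})\propto\varphi(y)\big[1+\gamma(y-z_1)+O(v_1v_*\operatorname{diam}A)\big].
$$
Under $\varphi$, the two parts have mass $1/2$ and conditional means $z_1\pm v_1/4+O(v_1^2)$. Since $\gamma=O(v_*)$, the claim follows.

*Step 2: continuous time.* Generate $w$ as the order in which $d$ independent Poisson clocks ring, clock $1$ having rate $1$ and the others rate $2$. Call an event *rare* if its probability is at most $Ce^{-c\theta\tau}$.

Let $s=\tau/20$ and $J=\lceil s/2\rceil$. Let $A^0$ be the cell of $x$ in $\bar{\mathcal P}(w)$ at time $s$, with side lengths $H_1,\dots,H_d$, and set $H_*=\max_{l\ge2}H_l$. By Lemma 1 and (10), the later cuts along $l$ lie within $C_1H_l^2$ of those obtained by repeatedly bisecting $A^0_l$ with the same left and right choices. Outside a rare event, the following hold.

- (E1) By time $s$, clock $1$ has rung $s\pm s/100$ times and each other clock $2s\pm s/100$ times.
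- (E2) $K_1(k_0)\ge4s$.
- (E3) $|\kappa_2|\ge2^{-s/5}$.
- (E4) Each $x_l$ is at distance more than $C_1H_l^2$ from the points dividing $A^0_l$ into $2^J$ equal parts.

Here (E1) and (E2) follow from Chernoff's bound, and (E3) from (I). Given the clocks and $A^0$, the point $x$ is uniform on $A^0$. So (E4) fails with conditional probability at most $C2^J\max_lH_l$, which is $O(2^{-0.49s})$ under (E1).

*Step 3: expansion of $\ln V$.* Assume (E1) to (E4). Let $T_{l,i}$ be the time of the $i$-th ring of clock $l$ after time $s$. Write the relative position of $x_l$ in $A_l^0$ as $\frac12+\sum_{i\ge1}\zeta_{l,i}2^{-i-1}$, with $\zeta_{l,i}=\pm1$.

By (E4), the first $J$ left or right choices along $l$ after time $s$ are $\zeta_{l,1},\dots,\zeta_{l,J}$. By (E1) and (E2), the ring $T_{1,J}$ precedes step $k_0$. For $i\le J$, the cell of $x$ that is cut at time $T_{1,i}$ satisfies
$$
v_1=2^{1-i}H_1+O(H_1^2),\qquad x_l-z_l=H_l\sum_{j\le J}\zeta_{l,j}2^{-j-1}\mathbf 1_{T_{1,i}<T_{l,j}}+O(2^{-J}H_l)\quad(l\ge2).
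$$

Now sum (11) over the cuts along direction $1$ from time $s$ to step $k_0$. The left-hand sides telescope. The last side has $\mu$-measure $Vp(x)(1+O(V))$, and $V=O(2^{-4s})$ by (E2). The cuts with $i>J$ and all the remainders contribute
$$
O\big(H_1H_*(2^{-J}+J\max_lH_l)\big)=O(2^{-3.48s}).
$$
Hence, for some integer $q\in[0,k]$,
$$
\ln V=\Sigma-q\ln2+O(2^{-3.48s}), \tag{12}
$$
where
$$
\Sigma=\ln\frac{\mu(A_1^0)}{p(x)}+\frac{H_1}4\sum_{l\ge2}\kappa_lH_lS_l,\qquad S_l=\sum_{i,j\le J}\zeta_{1,i}\,\zeta_{l,j}\,2^{-i-j}\,\mathbf 1_{T_{1,i}<T_{l,j}} .
$$
Note that $\Sigma$ is defined whether or not (E1) to (E4) hold.

*Step 4: exchanging the order of two cuts.* Consider the $\lfloor s/20\rfloor$ unit time intervals that follow time $s$. Call such an interval *free* if clocks $1$ and $2$ each ring exactly once in it, clock $1$ doing so in its middle third. The intervals are free independently, with a probability that is an absolute constant. Outside a rare event, we therefore have:

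- (E5) At least $cs$ intervals are free, and clocks $1$ and $2$ ring at most $s/5$ times in total during the $\lfloor s/20\rfloor$ intervals.

Condition on $x$, on $w'$, on the set of free intervals, and on all ring times except those of clock $2$ in the free intervals. This determines $A^0$, the $S_l$ for $l\ge3$, and whether (E1), (E3) and (E5) hold. Suppose that these three events hold.

The remaining ring times are independent and uniform in their intervals. Let $\epsilon_u$ be the indicator that clock $1$ rings before clock $2$ in the $u$-th free interval. The $\epsilon_u$ are independent, and each takes either value with probability at most $2/3$. Moreover,
$$
S_2=\text{constant}+\sum_u\pm2^{-e_u}\epsilon_u ,
$$
with fixed signs. Here $e_u$ is the sum of the indices of the two rings in the $u$-th free interval, so the $e_u$ are distinct integers not exceeding $s/5$.

Distinct vectors $(\epsilon_u)$ thus give values of $S_2$ at least $2^{-s/5}$ apart. The corresponding values of $\Sigma$ are separated by at least
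$$
\tfrac14|\kappa_2|H_1H_2\,2^{-s/5}\ge2^{-3.42s}/C .
$$
For large $k$, an interval of length $O(2^{-3.48s})$ contains at most one of these values. It therefore contains $\Sigma$ with conditional probability at most $(2/3)^{cs}$.

Finally, $2^{-\tau/5}=2^{-4s}$. By (12), outside a rare event, the inequality $|\ln V-\ln V'|\le2^{-\tau/5}$ forces $\Sigma$ into one of $k+1$ such intervals, centred at the points $\ln V'+q\ln2$. Its probability is thus at most $Ce^{-c\theta\tau}+(k+1)(2/3)^{cs}$. ∎

### 5.5 Proofs of the corollaries

*Proof of Corollary 1.* Statement (a) is Theorem 3.1 (i). In (b), $\partial_j\partial_l\ln p=-1/(50d^2)$, so (I) holds with $\theta=1$. Statement (c) follows from Theorem 3.2 (i), with $2^k\asymp n^{1-\alpha_\nu}$ for $\nu=3/2$ or $\nu=2$. In each case $2^k=o(n)$, so any fixed leaf size is admissible for large $n$, and the bounds do not depend on $N$. Lastly, $\pi\ge e^{-1/100}>0.99$. ∎

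*Proof of Corollary 2.* The first statement follows from the general upper bound in Theorem 3.1 and from its part (i).

For the second, let $j$ be relevant. If $\partial_j\partial_l\ln f$ vanished identically for all $l\ne j$, the $j$-th covariate would be independent of the others. So $u=\partial_j\partial_l\ln f$ is a nonzero analytic function for some $l\ne j$. Near each zero of $u$, some directional derivative of some order $q\ge1$ is bounded away from zero.

The sublevel set lemma (see Carbery, Christ and Wright, 1999) states that if $|\phi^{(q)}|\ge1$ on an interval, then $\{|\phi|\le\epsilon\}$ has measure at most $C_q\epsilon^{1/q}$ in that interval. Fubini's theorem and compactness then give (I) for some $\theta>0$, and Theorem 3.1 (ii) applies. ∎
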